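# Tight Sample Identifying Complexity of Encrypted Control Systems Under Quantum Key Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security parameter of a dynamic-key encrypted control system is chosen on the premise that the cost of breaking $N$ keys buys the identification accuracy of $N$ samples. This study determines what that cost actually buys. We consider a stable linear plant with Gaussian noise, no more inputs than states, $d$ unknown entries, and a record of $T$ steps. If the regressor covariance is well conditioned, a quantum adversary who runs $O(N)$ key recoveries in superposition over the record attains, with probability $9/10$, the accuracy of $\min\{T,N+N^2/d\}$ samples. The attack uses key recovery as a black box and needs one long coherent computation. For an ideal cipher with independent keys and bounded inputs known to the adversary, we prove that no quantum algorithm does better by more than a constant factor in the neighborhood of any stable plant. In the same model, classical algorithms are limited to the accuracy of $\min\{T,N\}$ samples. Both bounds hold once $N$ and $T$ exceed a constant multiple of the state dimension, and they contain no logarithmic factors. In this model, the existing design rule is therefore correct up to a constant against classical adversaries, whereas at high accuracy it credits key updates with twice as many bits as they provide against quantum adversaries.

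*Keywords:* Encrypted control, Sample identifying complexity, System identification, Quantum query complexity

## 1. Introduction

Encrypted control lets an untrusted server evaluate a control law on ciphertexts (Kogiso and Fujita, 2015). One of its purposes is to hide the plant model, which an adversary could use to design stealthy attacks. Dynamic-key encryption supports this purpose by renewing the key at every step, so that a broken key exposes only one sample.

Teranishi et al. (2023) quantified this protection with two functions. The sample identifying complexity $\gamma(N)$ bounds the estimation error from $N$ samples, and the sample deciphering time is the cost of breaking $N$ keys. Teranishi and Kogiso (2022) proposed a formula for $\gamma$ under least squares identification and pointed out that the approach depends on the assumed attack. Design procedures followed (Teranishi and Kogiso, 2023a,b), and Park and Kogiso (2026) applied the same rule to quantum adversaries. All these studies assume that the adversary first deciphers some samples and then estimates the plant. They leave open how accurately the plant can be identified by an arbitrary algorithm with a given computing budget.

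This study answers that question for an ideal cipher and inputs known to the adversary. Let the budget equal $N$ key recoveries, let $T$ be the record length, and let $d$ be the number of unknown entries. For a stable, well-conditioned plant and $N,T$ above a constant multiple of the state dimension, the optimal error is of order

$$
\gamma(\min\{T,N\})\quad\text{(classical)},\qquad
\gamma(\min\{T,N+N^2/d\})\quad\text{(quantum)}.
$$

The quantum attack does not make deciphering cheaper. Recovering $N$ independent keys by search still costs order $N$ times as much as recovering one (Klauck et al., 2007). Instead, the attack deciphers in superposition over time and extracts only an average over the whole record. It works for any scheme for which a key recovery circuit is available, so it differs from savings that exploit the algebra of a particular scheme (Auerbach et al., 2020). The matching lower bound covers all estimators, adaptively chosen inputs, and unfinished or superposed key searches.

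The tools of the attack come from quantum mean estimation (Brassard et al., 2002). Cornelissen et al. (2022) determined the worst-case complexity of estimating a vector mean up to logarithmic factors, and found that a speedup begins when the number of queries exceeds the dimension. Belovs (2019) determined the cost of distinguishing two distributions from a table of independent samples. Hu et al. (2024) discussed linear systems that are themselves accessed through quantum oracles. Those lower bounds do not apply here: the data form one dependent classical trajectory, the guarantee must hold near the defender's own plant, and each sample is behind a key search. Our main technical step is to split the trajectory into independent pieces attached to at most two time steps each. We then show that the adversary's final state is close to a slowly growing holomorphic function of the plant.

Section 2 describes the encryption model and the existing design rule, and Section 3 specifies the adversary. Section 4 proves the attack, the lower bound, and the corrected rule. Section 5 illustrates the size of the correction, and Section 6 concludes.

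## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean, Hilbert space, or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The transpose $\top$ never includes complex conjugation. The letters $C$ and $c$ denote positive constants that may change between occurrences. They depend only on $\kappa,\rho$ in Assumption 4, and on $\chi$ wherever Assumption 5 is imposed. In particular, they do not depend on the dimensions, the record length, or the number of keys.

### 2.2 Dynamic-key encryption

At each epoch $t=0,\dots,T$, the state $x_t$ is encoded as a bit string $\bar x_t$ whose first bit is $1$, and is encrypted under a key $k_t$. The lower bound holds for every measurable encoding. For the attack, we follow Teranishi and Kogiso (2022) in neglecting the rounding of real numbers.

**Definition 1.** The *deciphering unitary* is $\mathcal D|t,y\rangle=|t,y\oplus\bar x_t\rangle$.

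**Definition 2.** In the *ideal cipher* with $K$ keys, $k_0,\dots,k_T$ are independent and uniform on $\{1,\dots,K\}$. The ciphertexts are accessible only through the oracle

$$
\mathcal O|t,k,y\rangle=\begin{cases}|t,k,y\oplus\bar x_t\rangle,&k=k_t,\\ |t,k,y\rangle,&k\ne k_t.\end{cases}
$$

A call to $\mathcal O$ is a *trial*. Classical trials use basis states, and quantum trials may use superpositions.

A classical call to $\mathcal D$ takes $K$ trials. A unique marked key can be found with certainty in $O(\sqrt K)$ quantum trials (Brassard et al., 2002). Running this search, querying the key found, and reversing the search implements $\mathcal D$ exactly in $O(\sqrt K)$ trials.

**Remark 3.** For a real scheme, suppose that a quantum circuit with $G$ gates deciphers any one recorded epoch from at most $\ell$ bits of public data. To implement $\mathcal D$, scan the record and load the data of epoch $t$, controlled on $t$. Then run the circuit coherently, copy the result, and reverse the computation. This takes $O(G+T\ell\log T)$ gates and needs no quantum random access memory. If the circuit errs with probability at most $1/3$ on each epoch, a majority of $O(\log N)$ runs per call suffices for $N$ calls.

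### 2.3 Security of encrypted control systems

Let $\gamma_c$ be the acceptable estimation error, $\tau_c$ the life span of the plant, $\Upsilon$ the adversary's operations per second, and $2^\lambda$ the cost of one key recovery. Let $N^*$ solve $\gamma(N^*)=\gamma_c$. Up to rounding, the existing rule declares the system secure when $2^\lambda N^*>\Upsilon\tau_c$, that is, when

$$
\lambda>\log_2(\Upsilon\tau_c)-\log_2N^*. \tag{1}
$$

The last term is the benefit attributed to key updates. Park and Kogiso (2026) use (1) with $\lambda$ interpreted as quantum bit security.

## 3. Attack Model

The plant is

$$
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=w_0, \tag{2}
$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $0\le m\le n$, and the $w_t$ are independent with law $\mathcal N(0,\sigma_w^2I)$. Put $\Theta=[A\ B]$, $p=n+m$, and $d=np$. The case $m=0$, with $\sigma_u=0$ below, describes passive eavesdropping on a closed loop with system matrix $A$.

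**Assumption 4.** For some $\kappa\ge1$ and $0<\rho<1$, we have $\|B\|\le\kappa$ and $\|A^k\|\le\kappa\rho^k$ for all $k\ge0$.

Let $\sigma_u^2$ be the input power allowed per channel, and put $R=\sigma_u^2/\sigma_w^2$ and $\sigma^2=\sigma_w^2+\sigma_u^2$. Define the Gramians and the stationary regressor covariance

$$
\Psi_1=\sum_{k\ge0}A^kBB^\top(A^k)^\top,\quad
\Psi_2=\sum_{k\ge0}A^k(A^k)^\top,\quad
\Sigma=\operatorname{diag}(\sigma_u^2\Psi_1+\sigma_w^2\Psi_2,\ \sigma_u^2I_m).
$$

The next assumption is needed for the attack but not for the lower bound.

**Assumption 5.** For some $\chi\ge1$, $\Sigma\succeq(\sigma^2/\chi)I$.

It holds with $\chi=1$ when $m=0$, and with $\chi=1+\max\{R,1/R\}$ when $m\ge1$. For a controllable plant and $R\ge1$, it also holds with $\chi=2/\min\{1,\lambda_{\min}(\Psi_1)\}$, independently of $R$.

**Definition 6.** An adversary with budget $q$ acts as follows.

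1. It chooses classical inputs $u_0,\dots,u_{T-1}$ from a finite set with $\|u_t\|^2\le m\sigma_u^2$. Each choice may depend on everything it has learned so far.
2. It makes at most $q$ trials, during or after the experiment, on epochs that have already occurred. Its memory and all other computation are unrestricted.
3. It outputs an estimate $\hat\Theta$, whose error is $\epsilon=\|\hat\Theta-\Theta\|_F^2/d$.

**Remark 7.** As in Teranishi and Kogiso (2022), the adversary knows the inputs it injects. The model excludes inputs computed homomorphically from undeciphered states, and tokens that transfer ciphertexts between keys. It limits the total work of a quantum adversary but not its coherence time.

## 4. Sample Identifying Complexity

Define

$$
\gamma(j)=\frac{n+m}{j\,(n+mR)},\qquad
N_{\rm C}=\min\{T,N\},\qquad
N_{\rm Q}=\min\Big\{T,\ N+\frac{N^2}{d}\Big\}.
$$

The large-sample formula of Teranishi and Kogiso (2022) has $m+\operatorname{tr}\Psi_1$ in place of the $m$ in the denominator. Since $\operatorname{tr}\Psi_1\le Cm$, the two agree up to a constant factor.

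**Theorem 8 (attack).** Suppose Assumptions 4 and 5 hold, and let $N,T\ge Cn$ be integers. An adversary who knows $\sigma_w,\kappa,\rho,\chi$ and injects independent random signs $\pm\sigma_u$ achieves each of the following with probability at least $9/10$:

- $\epsilon\le C\gamma(N_{\rm C})$, using at most $N+1$ classical calls to $\mathcal D$;
- $\epsilon\le C\gamma(N_{\rm Q})$, using at most $CN$ quantum calls to $\mathcal D$.

**Theorem 9 (lower bound).** Let $\Theta_0$ satisfy Assumption 4, and consider any adversary of Definition 6 against the ideal cipher. If its trials are classical, put $N=q/K$ and $j=N_{\rm C}$. If they are quantum, put $N=q/\sqrt K$ and $j=N_{\rm Q}$. If $N,T\ge n$, there is a stable plant $\Theta$ with $\|\Theta-\Theta_0\|^2\le n\gamma(j)$ for which

$$
\Pr[\epsilon\ge c\gamma(j)]\ge\tfrac12,\qquad\text{and hence}\qquad \mathbb E[\epsilon]\ge\tfrac c2\gamma(j).
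$$

A neighborhood of $\Theta_0$ is unavoidable in Theorem 9, because an arbitrary adversary could simply output $\Theta_0$.

### 4.1 Identification in superposition

We need a mean estimator for vectors whose mean is already small. The following one combines the Fourier method of Jordan (2005) and Cornelissen et al. (2022), the phase walk of Kothari and O'Donnell (2023), and the catalyst argument of Belovs et al. (2024). We include the proof because Theorem 8 allows no logarithmic loss.

**Lemma 10.** Let $X_0,\dots,X_{T-1}\in\mathbb R^d$ have mean $\bar X$, and let $X_t$ be computable from $t$ with $O(1)$ calls to $\mathcal D$. Suppose that, for a known $\nu>0$ and a sufficiently large integer $L$,

$$
\frac1T\sum_t\|X_t\|^2\le\nu^2,\qquad \|\bar X\|^2\le\frac{\nu^2}{L}.
$$

Then $O(L)$ calls give an estimate $\hat X$ with $\|\hat X-\bar X\|^2\le7d\nu^2/L^2$ with probability at least $0.98$.

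**Proof.** Prepare a register $y\in\mathbb R^d$ whose wave function $g(y)$ is the square root of the standard Gaussian density. All operations below are controlled on $y$. Let $\mathbf s\in\mathbb C^T$ be the uniform unit vector, and put

$$
Z=\operatorname{diag}(y^\top X_t/\nu),\qquad a=\mathbf s^\top Z\mathbf s=y^\top\bar X/\nu,\qquad
W=(2\mathbf s\mathbf s^\top-I)(I+iZ)(I-iZ)^{-1}.
$$

The unitary $W$ costs $O(1)$ calls. It maps $(I-iZ)\mathbf s=(1-ia)\mathbf s-i(Z-a)\mathbf s$ to $(1+ia)\mathbf s-i(Z-a)\mathbf s$. Thus

$$
W(\mathbf s+v)=\omega\mathbf s+v,\qquad \omega=e^{2i\arctan a},\qquad v=\frac{-i(Z-a)\mathbf s}{1-ia}\perp\mathbf s. \tag{3}
$$

Moreover, $\mathbb E_y\|v\|^2\le\mathbb E_y\|Z\mathbf s\|^2\le1$.

Add a cyclic clock with sites $1,\dots,L+H$. One step applies $W$ if the clock is in $\{1,\dots,L\}$, and then advances the clock by one on the component along $\mathbf s$ only. By (3), for $0\le h<H$ this step maps $\Omega_h$ to $\Omega_{h+1}$, where

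$$
\sqrt H\,\Omega_h=\sum_{l=1}^{L}\omega^{l-1}(\mathbf s+v)|l\rangle+\omega^L\sum_{l=L+1}^{L+h}\mathbf s|l\rangle+\sum_{l=L+h+1}^{L+H}\mathbf s|l\rangle .
$$

The algorithm starts from $\iota=H^{-1/2}\sum_{l>L}\mathbf s|l\rangle$, which is $\Omega_0$ without its first sum. After $H$ steps, its state is therefore within $2\sqrt{L(1+\|v\|^2)/H}$ of $\omega^L\iota$.

We also have $|\omega^L-e^{2iLa}|\le\frac23L|a|^3$ and $\mathbb E_ya^6\le15/L^3$. Integrating over $y$, the joint state is within $\sqrt{8L/H}+\sqrt{7/L}$ of

$$
g(y)\,e^{2iLy^\top\bar X/\nu}\otimes\iota .
$$

This distance is at most $0.01$ if $L$ is large and $H$ is a large constant multiple of $L$.

Measuring the displayed state in the Fourier basis of $y$ gives a sample from $\mathcal N(2L\bar X/\nu,I/4)$. Multiplying the sample by $\nu/(2L)$ gives mean square error $d\nu^2/(16L^2)$. Markov's inequality at level $0.01$ proves the claim. ∎

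**Proof of Theorem 8.** We may assume $N\le T$, since otherwise we replace $N$ by $T$. Put $z_t=[x_t^\top\ u_t^\top]^\top$ and

$$
S_j=\frac1j\sum_{t<j}z_tz_t^\top,\qquad G_j=\frac1j\sum_{t<j}w_{t+1}z_t^\top .
$$

For a unit vector $a$, the sequence $(a^\top z_t)_{t<j}$ is a linear image of the standardized noises and signs. By stability, this linear map has norm at most $C\sigma$, and it has rank at most $j$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability that $\xi^\top M\xi$ deviates from its mean by $\delta$ by $2\exp(-c\min\{\delta^2/\|M\|_F^2,\delta/\|M\|\})$, for independent standard Gaussians and signs $\xi$. Hence

$$
\Pr\big[|a^\top(S_j-\mathbb ES_j)a|>\tau\sigma^2\big]\le2e^{-cj\min\{\tau,\tau^2\}}.
$$

Take a union bound over a $1/4$-net of $9^p$ unit vectors, and use $\|\mathbb ES_j-\Sigma\|\le C\sigma^2/j$. Orthogonality of martingale increments gives $\mathbb E\|G_j\|_F^2\le Cd\sigma_w^2\sigma^2/j$, and we have $\mathbb E\|z_t\|^4\le Cp^2\sigma^4$. With Markov's inequality, the following hold together with probability at least $0.95$, for $j\in\{N,T\}$:

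$$
\begin{gathered}
\|S_j-\Sigma\|\le C\sigma^2\sqrt{p/j},\qquad \|G_j\|_F^2\le Cd\sigma_w^2\sigma^2/j,\\
\frac1T\sum_t\|w_{t+1}\|^2\|z_t\|^2\le Cd\sigma_w^2\sigma^2,\qquad \frac1T\sum_t\|z_t\|^4\le Cp^2\sigma^4 .
\end{gathered} \tag{4}
$$

We work on this event. Since $N\ge Cn$, Assumption 5 gives $\|S_N^{-1}\|\le2\chi/\sigma^2$.

The adversary first deciphers $x_0,\dots,x_N$ and computes the least squares estimate $\Theta_1=\Theta+G_NS_N^{-1}$. It satisfies

$$
\|\Theta_1-\Theta\|_F^2\le\frac{Cd\sigma_w^2}{\sigma^2N}. \tag{5}
$$

Because $\sigma_w^2/(\sigma^2j)\le\gamma(j)$, this proves the classical claim. It also proves the quantum claim when $N$ is at most a constant multiple of $d$.

For larger $N$, define

$$
X_t=(x_{t+1}-\Theta_1z_t)z_t^\top=w_{t+1}z_t^\top+(\Theta-\Theta_1)z_tz_t^\top ,
$$

so that $\bar X=G_T+(\Theta-\Theta_1)S_T$. By (4), (5), and $p^2\le2d\le2N$, Lemma 10 applies with $L=N$ and $\nu^2=Cd\sigma_w^2\sigma^2$. The adversary outputs $\hat\Theta=\Theta_1+\hat XS_N^{-1}$. Then

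$$
\hat\Theta-\Theta=\big[G_T+(\Theta-\Theta_1)(S_T-S_N)+(\hat X-\bar X)\big]S_N^{-1},
$$

and therefore

$$
\epsilon\le\frac{C\sigma_w^2}{\sigma^2}\Big(\frac1T+\frac p{N^2}+\frac d{N^2}\Big)\le C\gamma(N_{\rm Q}).
$$

The total failure probability is at most $0.07$. ∎

### 4.2 Lower bound for arbitrary adversaries

Scale the signals so that $\sigma_w=1$. Write $\Theta=\Theta_0+\Delta$ with $\|\Delta\|\le r$, and put

$$
\eta=r\sqrt{n+mR}.
$$

The first lemma shows that a state which grows slowly in complex $\Delta$ cannot reveal $\Delta$. Its dimension count is in the spirit of Farhi et al. (1999).

**Lemma 11.** Let $\varphi$ be a holomorphic map from the complex ball $\{\Delta\in\mathbb C^{n\times p}:\|\Delta\|\le r\}$ to a Hilbert space, with $\|\varphi\|\le e^{\Lambda d}$. Suppose that, for real $\Delta$, an estimate is obtained by a fixed measurement of a unit vector within $1/16$ of $\varphi(\Delta)$. There is a prior on the real ball, depending only on $n,p,r$, under which

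$$
\Pr[\epsilon\le c_\Lambda r^2/n]\le1/4,
$$

where $c_\Lambda>0$ depends only on $\Lambda$.

**Proof.** Let $\Delta=r\Xi/(10\sqrt n)$, where $\Xi$ is a standard Gaussian matrix conditioned on $\|\Xi\|\le5\sqrt n$. The conditioning event has probability at least $1/2$, because the unconditioned mean of $\|\Xi\|$ is at most $\sqrt n+\sqrt p$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Hence, for any fixed estimate, the event $\epsilon\le\delta^2r^2/(100n)$ has prior probability at most $2(\sqrt e\,\delta)^d$.

On the support of the prior, $\|\Delta\|\le r/2$. Cauchy's estimate for $\zeta\mapsto\varphi(\zeta\Delta)$ bounds the Taylor term of degree $i$ by $e^{\Lambda d}2^{-i}$. The Taylor polynomial of degree $\ell=\lceil2\Lambda+4\rceil d$ thus has error at most $1/16$. Its coefficients span a subspace of dimension at most $\binom{d+\ell}{d}\le2^{d+\ell}$. Let $\Pi$ be the projector onto this subspace.

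The measured vector $f$ satisfies $\|f-\Pi f\|\le1/8$. Consequently, every measurement operator $0\preceq M\preceq I$ satisfies

$$
\langle f,Mf\rangle\le2\langle\Pi f,M\Pi f\rangle+\tfrac1{32}\le2\operatorname{tr}(M\Pi)+\tfrac1{32}.
$$

Apply this to the set of successful outcomes for each $\Delta$, average over the prior, and exchange the integrals over $\Delta$ and the outcome. The success probability is at most $4\cdot2^{d+\ell}(\sqrt e\,\delta)^d+1/32$. This is at most $1/4$ for a small $\delta$ depending only on $\Lambda$. ∎

The next lemma removes the dependence between samples. We write $\alpha\ni t$ when piece $\alpha$ is attached to epoch $t$.

**Lemma 12.** There is a constant $r_0>0$ such that, for $r\le r_0$ and real $\|\Delta\|\le r$, the plant is stable and its trajectory can be generated as

$$
x_t=\mu_t+g_t+\text{(contributions of the pieces }\alpha\ni t),
$$

with the following properties.

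1. $\mu_t$ is the noise-free response of $\Theta_0$ to the inputs, and the process $g$ depends on neither $\Delta$ nor the inputs.
2. For fixed inputs, the pieces are Gaussian vectors, independent of each other and of $g$. The inputs affect only one piece per epoch $t$. That piece is attached to $t$ alone and is shifted by a function of $\Delta$ and $u_0,\dots,u_{t-1}$.
3. The square root $\psi_\alpha(\Delta)\in L^2$ of the density of piece $\alpha$ extends holomorphically to the complex ball. There, uniformly in the inputs,

$$
\|\psi_\alpha(\Delta)\|\le e^{\eta_\alpha^2/2},\qquad
\|\psi_\alpha(\Delta)-\psi_\alpha(0)\|\le9\eta_\alpha e^{\eta_\alpha^2/2}, \tag{6}
$$

where the numbers $\eta_\alpha$ satisfy $\sum_{\alpha\ni t}\eta_\alpha\le C\eta$ for every $t$.

**Proof.** Put $\rho_1=(1+\rho)/2$. For complex $\|\Delta\|\le(1-\rho)/(2\kappa)$, expanding the power of the perturbed matrix gives $\|A^k\|\le\kappa(\rho+\kappa\|\Delta\|)^k\le\kappa\rho_1^k$. The state is the sum of the response $\mu_t(\Delta)=\sum_{i<t}A^{t-1-i}Bu_i$ and a centered Gaussian process with covariance blocks

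$$
\Gamma_{st}(\Delta)=\sum_{i\le\min\{s,t\}}A^{s-i}(A^{t-i})^\top .
$$

Both are polynomials in $\Delta$, bounded on this ball by $C\sqrt{mR}$ and $C\rho_1^{|s-t|}$, respectively. Put $h_t=\mu_t(\Delta)-\mu_t(0)$ and $D_{st}=\Gamma_{st}(\Delta)-\Gamma_{st}(0)$. The Schwarz lemma gives

$$
\|h_t\|\le C\sqrt{mR}\,\|\Delta\|,\qquad \|D_{st}\|\le C\rho_1^{|s-t|}\|\Delta\|. \tag{7}
$$

The map from the nominal noise response back to $w$ is block bidiagonal and has norm at most $1+\kappa$. Hence $\Gamma(0)\succeq(1+\kappa)^{-2}I$. Choose $b_k=b_0\rho_1^{k/2}$ so that $2\sum_{k\ge0}b_k=(1+\kappa)^{-2}$.

Attach to each epoch $t$ two pieces, with laws $\mathcal N(h_t,b_0I)$ and $\mathcal N(0,b_0I+D_{tt})$. Attach to each pair $s<t$, with $k=t-s$, a piece with law

$$
\mathcal N\left(0,\begin{bmatrix}b_kI&D_{st}\\D_{ts}&b_kI\end{bmatrix}\right),
$$

whose two halves contribute to $x_s$ and $x_t$. Let $g$ be centered Gaussian with covariance

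$$
\Gamma(0)-\operatorname{diag}_t\Big(\big(2b_0+\textstyle\sum_{s\ne t}b_{|s-t|}\big)I\Big)\succeq0 .
$$

With $\mu_t=\mu_t(0)$, the means and covariances add up to those of the trajectory. This gives properties 1 and 2.

After division by $\sqrt{b_k}$, with $k=0$ for single epochs, each piece has law $\mathcal N(h,I)$ or $\mathcal N(0,I+E)$. By (7), $\|E\|\le1/4$ if $r_0$ is small, so these laws are well defined. Also $\|h\|$ and $\|E\|_F$ are at most $\eta_\alpha:=C\rho_1^{k/2}\eta$, and these numbers have the required sum.

It remains to prove (6). Continue the Gaussian formula to complex $h$ and complex symmetric $E$. In the first case, $\|\psi\|^2=e^{\|\operatorname{Im}h\|^2/2}$. In the second, put $M=(I+E)^{-1}$. Then $\operatorname{Re}M\succeq\frac23I$ and $\|\operatorname{Im}M\|_F\le\frac43\|E\|_F$. With $Y=(\operatorname{Re}M)^{-1/2}\operatorname{Im}M\,(\operatorname{Re}M)^{-1/2}$,

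$$
\|\psi\|^2=\frac{|\det M|^{1/2}}{(\det\operatorname{Re}M)^{1/2}}=|\det(I+iY)|^{1/2}\le e^{\|Y\|_F^2/4}\le e^{\|E\|_F^2}.
$$

This proves the first bound in (6). The maps are pointwise holomorphic and bounded in $L^2$, so they are holomorphic into $L^2$.

If $\eta_\alpha>1/4$, the second bound follows from the triangle inequality. Otherwise, multiply $h$ or $E$ by a complex $\zeta$ with $|\zeta|\le1/(4\eta_\alpha)$. The difference from $\psi_\alpha(0)$ then has norm at most $1+e^{1/32}$, and the Schwarz lemma bounds it by $9\eta_\alpha$ at $\zeta=1$. ∎

From now on we condition on $g$. The prior and constants of Lemma 11 do not depend on $g$, so this conditioning can be averaged out at the end.

**Lemma 13.** Consider a randomized classical algorithm that chooses inputs adaptively and reads at most $\ell$ adaptively chosen states. Conditional on its random seed, its output is a fixed measurement of a vector $\varphi(\Delta)$ that extends holomorphically with $\|\varphi\|\le e^{C\ell\eta^2}$.

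**Proof.** Whenever $x_t$ is read, reveal all pieces attached to $t$ that are still hidden. Given the transcript so far, the new pieces have the laws in Lemma 12, with inputs determined by that transcript. Thus the square root of the transcript density is the product of the $\psi_\alpha(\Delta)$ over the revealed pieces. Take this product as $\varphi(\Delta)$. The output is a function of the transcript, so it is a fixed measurement.

For complex $\Delta$, integrate $|\varphi|^2$ over the reads in reverse order. By (6), each read contributes a factor of at most $\exp(\sum_{\alpha\ni t}\eta_\alpha^2)\le e^{C\eta^2}$. ∎

The next lemma treats quantum trials. It adapts the change of basis behind compressed oracles (Zhandry, 2019) and the truncation used for fractional queries (Cleve et al., 2009).

**Lemma 14.** Consider an adversary of Definition 6 with $q=N\sqrt K$ quantum trials, where $N\ge1$. Its output is a fixed measurement of a unit vector within $1/16$ of some $\varphi(\Delta)$ that extends holomorphically with

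$$
\|\varphi\|\le e^{CN(\eta+\eta^2)}.
$$

**Proof.** *Purification.* Give each key a register in uniform superposition, and let $P_t$ project the register of $k_t$ onto that state. Give each piece a register $L^2\oplus\mathbb C|\bot\rangle$ in the state $\psi_\alpha(\Delta)$. Trials use these registers only as controls, so the output law is unchanged.

Purify the adversary's operations as well, keeping its inputs in an append-only record. We make the following changes of basis separately for each final value of this record. The resulting operator for a trial on epoch $t$ depends only on $u_0,\dots,u_{t-1}$, which are already recorded when that trial is allowed. The branches therefore recombine into one evolution in which trials are controlled by the record and all other operations are isometries independent of $\Delta$. Every bound below is uniform in the record.

*Isolating the key search.* Add a zero-initialized auxiliary register for each epoch. Let $Q_t$ add $\bar x_t$ to it bitwise, computing $x_t$ from the pieces attached to $t$ and reading $\bot$ as zero. The $Q_t$ are commuting unitary involutions. Let $U=U_{t,k}$ add the auxiliary register of epoch $t$ to the answer register if $k_t=k$. The trial $(t,k)$ then acts as $Q_tUQ_t$.

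The operator $U$ does not involve the pieces. Since $U-I$ contains the projector onto a single key,

$$
\|P_t(U-I)\|=\|(U-I)P_t\|\le\frac2{\sqrt K},\qquad \|P_t(U-I)P_t\|\le\frac2K. \tag{8}
$$

Put $J_t=P_t+(I-P_t)Q_t$ and $J=\prod_tJ_t$. The unitary involution $J$ acts only on hidden registers and fixes the initial state. For $s\ne t$, $J_s$ commutes with a trial on epoch $t$. Also $J_tQ_t=I+F$ is an involution, where $F=P_t(Q_t-I)=(Q_t-I)P_t$. Conjugation by $J$ therefore turns the trial into

$$
(I+F)U(I+F)=U+F(U-I)+(U-I)F+F(U-I)F. \tag{9}
$$

By (8), every term of (9) that involves the data has norm $O(K^{-1/2})$.

*Moving $\Delta$ into the trials.* Define

$$
V_\alpha(\Delta)=I-(\psi_\alpha(\Delta)-|\bot\rangle)(\psi_\alpha(\Delta)-|\bot\rangle)^\top .
$$

This operator is holomorphic in $\Delta$. For real $\Delta$, it is the reflection that exchanges $\psi_\alpha(\Delta)$ and $|\bot\rangle$. Conjugating by $\bigotimes_\alpha V_\alpha(\Delta)$ makes the initial state independent of $\Delta$. It replaces $Q_t$ in (9) by

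$$
Q_t(\Delta)=V_{(t)}Q_tV_{(t)},\qquad V_{(t)}=\bigotimes_{\alpha\ni t}V_\alpha(\Delta).
$$

We use the same formulas for complex $\Delta$. With $\delta_\alpha=\|\psi_\alpha(\Delta)-\psi_\alpha(0)\|$, (6) gives

$$
1+\|V_\alpha(\Delta)-V_\alpha(0)\|\le1+2\sqrt2\,\delta_\alpha+\delta_\alpha^2\le(1+2\delta_\alpha)^2\le e^{36\eta_\alpha+\eta_\alpha^2}.
$$

The operators $V_\alpha(0)$ are unitary. Multiplying over $\alpha\ni t$ yields

$$
\|Q_t(\Delta)-Q_t(0)\|\le e^{C(\eta+\eta^2)}-1. \tag{10}
$$

A trial in superposition is the direct sum of (9) over $(t,k)$, so its norm is the largest norm of a block.

*The case $\eta\le1$.* By (8)–(10), a trial differs from its unitary value at $\Delta=0$ by at most $C\eta/\sqrt K$. The final vector $\varphi(\Delta)$ thus has norm at most $(1+C\eta/\sqrt K)^q\le e^{CN\eta}$.

*The case $\eta>1$.* Replace $F$ by $\zeta F$ on the right side of (9), and write the final vector as the polynomial $\sum_i\zeta^i\varphi_i(\Delta)$. If $\|Q_t(\Delta)-I\|\le\beta$ for all $t$, then (8) bounds the norm of a trial by $e^{4|\zeta|\beta/\sqrt K}$. The final vector therefore has norm at most $e^{4N|\zeta|\beta}$. Set

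$$
\varphi=\sum_{i\le i_0}\varphi_i,\qquad i_0=\lceil24N\rceil+4 .
$$

For real $\Delta$, we may take $\beta=2$. Cauchy's estimate on $|\zeta|=2$ gives $\|\varphi_i\|\le e^{16N}2^{-i}$, so $\varphi$ is within $1/16$ of the true vector at $\zeta=1$.

For complex $\Delta$, (10) allows $\beta=e^{C\eta^2}$. Cauchy's estimate on $|\zeta|=1/\beta$ gives $\|\varphi_i\|\le e^{4N}\beta^i$. Hence $\|\varphi\|\le e^{CN\eta^2}$. ∎

**Proof of Theorem 9.** Take $r^2=c_0^2\,n\gamma(j)$ with a small constant $c_0\le1$. Since $j\ge n$, we have $n\gamma(j)\le2$, so we can ensure $r\le r_0$. With this choice,

$$
\eta^2=c_0^2\,d/j,\qquad r^2/n=c_0^2\,\gamma(j).
$$

We verify the hypothesis of Lemma 11, with a constant $\Lambda$, in three cases.

*Case $j=T$.* A classical algorithm that reads each state as it occurs, and draws the keys itself, can reproduce the output law of any adversary. Lemma 13 with $\ell=T+1$ gives the bound $e^{Cd}$.

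*Case $j=N<T$, classical trials.* Call an epoch opened once its key has been guessed or $\lceil K/2\rceil$ distinct wrong keys have been tried on it. At most $2q/K$ epochs are opened in the second way. A trial on an unopened epoch succeeds with conditional probability at most $2/K$. The expected number of opened epochs is thus at most $4N$, and the number exceeds $40N$ with probability at most $1/10$. Outside that event, the adversary is simulated by an algorithm that draws the keys and reads only opened epochs, stopping after $40N$ reads. Lemma 13 gives the bound $e^{Cd}$ for this algorithm.

*Case $j=N+N^2/d<T$, quantum trials.* Here $\eta\le d/N$ and $\eta^2\le d/N$, so Lemma 14 gives the bound $e^{Cd}$.

In each case, Lemma 11 shows that $\Pr[\epsilon\le c\gamma(j)]\le1/4+1/10<1/2$ under the prior. Some plant in the support of the prior therefore satisfies the claim. ∎

### 4.3 Security parameter

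The two theorems determine the cost of identification.

**Corollary 15.** Let $\Theta_0$ satisfy Assumptions 4 and 5, and let $\mathcal B$ be the operator-norm ball around $\Theta_0$ of a sufficiently small constant radius. Suppose that $\gamma(N^*)=\gamma_c$, $N^*\ge Cn$, and $T\ge CN^*$. Against the ideal cipher, the least budget with which an adversary of Definition 6 achieves $\epsilon<\gamma_c$ with probability at least $2/3$ for every plant in $\mathcal B$ is, up to constant factors,

$$
K\,N^*\quad\text{(classical)},\qquad
\sqrt K\,\min\{N^*,\sqrt{dN^*}\}\quad\text{(quantum)}.
$$

**Proof.** The estimates in the proof of Lemma 12 show that $\Psi_1$ and $\Psi_2$ are Lipschitz in $\Theta$ near $\Theta_0$, with constant $C$. Hence all plants in $\mathcal B$ satisfy both assumptions with $(2\kappa,(1+\rho)/2,2\chi)$ in place of $(\kappa,\rho,\chi)$.

Let $N$ be a constant multiple of $N^*$ in the classical case, and of $\min\{N^*,\sqrt{dN^*}\}$ in the quantum case. Then $N$, respectively $N+N^2/d$, is of order $N^*$. If the multiple is large, Theorem 8 and the implementations of $\mathcal D$ in Section 2.2 give the upper bounds. If the multiple is small, Theorem 9 gives a plant at which $\epsilon\ge\gamma_c$ with probability at least $1/2$. The condition $N^*\ge Cn$ ensures that $N\ge n$ and that this plant lies in $\mathcal B$. ∎

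Count trials as operations, so that $2^\lambda$ is of order $K$ classically and $\sqrt K$ quantumly. Under the hypotheses of Corollary 15, rule (1) is then correct within $O(1)$ bits against classical adversaries. Against quantum adversaries, the threshold is

$$
\lambda=\log_2(\Upsilon\tau_c)-\log_2\min\{N^*,\sqrt{dN^*}\}+O(1). \tag{11}
$$

Rule (1) thus survives when $N^*=O(d)$, and otherwise falls short by $\frac12\log_2(N^*/d)+O(1)$ bits. For a fixed plant, half of the benefit attributed to key updates disappears as $\gamma_c\to0$. By Remark 3, changing the encryption scheme does not prevent the attack, provided that the cost of a coherent key recovery dominates that of scanning the record.

## 5. Numerical Example

We evaluate the leading terms of (1) and (11) for the example of Park and Kogiso (2026). It concerns passive eavesdropping on a second-order closed loop, so $d=4$. Their design uses $\gamma_c=10^{-5}$ and $N^*=33198$. The other rows scale $N^*$ in proportion to $1/\gamma_c$.

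| $\gamma_c$ | $N^*$ | $\sqrt{dN^*}$ | Bits credited by (1) | Bits credited by (11) |
|---|---|---|---|---|
| $10^{-5}$ | $3.3\times10^4$ | $3.6\times10^2$ | 15.0 | 8.5 |
| $10^{-7}$ | $3.3\times10^6$ | $3.6\times10^3$ | 21.7 | 11.8 |
| $10^{-9}$ | $3.3\times10^8$ | $3.6\times10^4$ | 28.3 | 15.2 |

The table omits the $O(1)$ term of (11), which our proofs do not optimize. It shows how the gap grows with the required accuracy, and does not establish a break of that particular parameter set.

## 6. Conclusion

This study determined, up to constant factors, the identification accuracy that a given computing budget yields against an ideal dynamic-key cipher, for stable, well-conditioned linear plants and inputs known to the adversary. The work of $N$ key recoveries is worth $\min\{T,N\}$ samples classically and $\min\{T,N+N^2/d\}$ samples quantumly. The first result justifies the linear deciphering time against all classical algorithms in this model. The second replaces it with the rule (11). Open problems are the sharp constant in (11), the optimal error under a limit on coherence time, and lower bounds for concrete lattice-based schemes.
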